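# Minimax-Optimal Preference-based Reinforcement Learning from Rankings: How Much Do Multiple Options Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online preference-based reinforcement learning (PbRL) with $d$-dimensional linear rewards. In each of $T$ rounds, a labeler ranks at most $K$ of $N$ actions according to the Plackett–Luce model. Lee, Yi and Oh (2025) bounded the suboptimality gap by $\tilde O\big(\frac dT\sqrt{\sum_t 1/|S_t|}+e^{6B}K^4d^2/T\big)$, where $S_t$ are the subsets offered by their algorithm and $B$ bounds the parameter norm. Their lower bound is $\Omega(d/(K\sqrt T))$.

We determine the minimax gap up to a universal constant. At confidence $1-\delta$, after a polynomial burn-in, it is $\Theta(\sqrt{\Gamma/T})$ with
$$\Gamma=d\Big(1+\frac{\min\{d,\log N\}}K\Big)+\Big(1+\frac{\min\{d,N\}}K\Big)\log\frac1\delta .$$
A polynomial-time algorithm attains this rate. Its remaining error is $\tilde O(B\min\{B,d\}d^2/T)$, so no term is exponential in $B$ or grows with $K$. In particular, at constant confidence, rankings improve on the worst-case sample complexity of pairwise comparisons by a factor of order $\min\{K,d,\log N\}$.

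## 1 Introduction

In PbRL, an agent learns a policy from a labeler's judgments about which actions are better. Most of the theory concerns judgments about two actions, although labelers are often asked to rank several. Early guarantees for rankings became worse as the ranking grew longer [2, 3, 4].

Lee, Yi and Oh [1] proved a guarantee that improves with the length of the ranking. Their algorithm, M-AUPO, adds actions to the offered subset as long as the average uncertainty does not decrease. Their result leaves three issues open.

First, the sizes $|S_t|$ in the bound are produced by the algorithm, and the theorem does not say that they are large. Second, even if $|S_t|=K$ in every round, the upper and lower bounds differ by $\sqrt K$, by powers of $B$, and by logarithms. Third, the leading term dominates only after a number of rounds exponential in $B$, and the theorem assumes $T\ge e^{K/d}$.

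**Table 1.** Bounds on the suboptimality gap at constant confidence. In the rows from [1], $\tilde O$ hides logarithms and powers of $B$. In our row it hides only logarithms. We write $p\wedge q=\min\{p,q\}$.

| | Leading term | Second term | Condition |
|---|---|---|---|
| [1], PL loss | $\tilde O\big(\frac dT\sqrt{\sum_t 1/\lvert S_t\rvert}\big)$ | $\tilde O(e^{6B}K^4d^2/T)$ | $T\ge e^{K/d}$ |
| [1], rank-breaking loss | same | $\tilde O(e^{6B}d^2/T)$ | $T\ge e^{K^2/d}$, $K^2=O(Bd)$ |
| **Theorem 1** | $O\Big(\sqrt{\frac dT\big(1+\frac{d\wedge\log N}K\big)}\Big)$ | $\tilde O(B(B\wedge d)d^2/T)$ | none |
| [1], lower bound | $\Omega(d/(K\sqrt T))$ | – | actions form a sphere, $T\gtrsim d^2/K^2$ |
| **Theorem 2** | $\Omega\Big(\sqrt{\frac dT\big(1+\frac{d\wedge\log N}K\big)}\Big)$ | $\Omega(B/T)$ | $T\gtrsim d^2$ |

We therefore ask:

> *By what factor do rankings of $K$ actions reduce the sample complexity of online PbRL, and can this gain be obtained without an exponentially long burn-in?*

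We answer both parts, under the assumptions of [1], with a new algorithm called *Localize, Prune, Match* (LPM). Our contributions are the following.

- **Optimal leading term:** LPM has leading term $O(\sqrt{\Gamma/T})$. This term is known before the algorithm runs, and it hides neither logarithms nor any dependence on $B$.
- **No exponential dependence in any term:** The factor $e^{6B}K^4$ in the second term becomes $B(B\wedge d)$. The condition $T\ge e^{K/d}$ is removed.
- **Matching lower bound:** The rate $\sqrt{\Gamma/T}$ is optimal jointly in $d$, $K$, $N$, $T$ and $\delta$. For $N\ge 2^d$ and constant $\delta$, it is of order $d/\sqrt{(K\wedge d)T}$. This closes the gap left in [1].
- **Saturation:** At constant confidence, the worst-case benefit of longer rankings stops at $K\asymp d\wedge\log N$. As $\delta\to0$, it continues up to $K\asymp d\wedge N$.

## 2 Related Works

**Feedback on subsets.** The closest work is [1], whose model and objective we keep. For a fixed set of items without features, Saha and Gopalan [5] showed that top-$m$ rankings reduce the PAC sample complexity by a factor of $m$. Gupta, Saha and Katariya [6] studied best-arm identification with linear utilities, winner feedback and no contexts. Extracting independent comparisons from disjoint pairs of a ranking is the independent rank-breaking of Hajek, Oh and Xu [7].

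**Dueling bandits and the reward scale.** For pairwise feedback and cumulative regret, Di, He and Gu [8] removed the exponential factor from the leading term. More recently, Zhang et al. [9] obtained regret $\tilde O(d\sqrt{BT}+e^{4B}B^2d^2)$ for linear rewards. Ben Yahmed, Abeille and Calauzènes [10] obtained $\tilde O(d\sqrt T+e^{2B}d^3)$ on a fixed action set. Both bounds retain an exponential second term. Chen et al. [11] avoid exponential scaling in pairwise online RLHF through a specially updated sampler. None of these works addresses the dependence on $K$.

**Experimental design and cutting planes.** Our analysis builds on several existing ideas.

- Design with random contexts and numerical rewards is developed in [12, 13], where rates are obtained up to logarithms. Greedy sequential design goes back to Wynn [14].
- Our pruning step is an online version of the core identification in [12] and the outlier removal in [15].
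- Linearizing the logistic estimator when all observations have small leverage follows [16].
- Our first phase combines an online Newton update [17], the shallow cuts of the ellipsoid method [18], and a form of von Neumann's coin-debiasing trick [19]. Cutting planes were used for noiseless contextual recommendation in [20].

To our knowledge, the new ingredients are the query rule of the first phase, the farthest-pair decomposition that gives the dependence on $K$, and the doubling argument that removes the logarithm from the design bound.

## 3 Problem Setting and Preliminaries

**Notations.** For $U\succ0$, let $\|z\|_U^2=z^\top Uz$. The sigmoid is $\mu(s)=1/(1+e^{-s})$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. Ties between maximizers are resolved by a fixed order.

There is a context space $\mathcal X$, a set $\mathcal A$ of $N$ actions, and a size limit $2\le K\le N$.

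**Definition 1 (PL model).** Given a context $x$ and a set $S\subseteq\mathcal A$ with $2\le|S|\le K$, the labeler returns the ordering $\sigma$ of $S$ with probability
$$\prod_{j=1}^{|S|}\frac{e^{r(x,\sigma_j)}}{\sum_{k\ge j}e^{r(x,\sigma_k)}}.$$

**Assumption 1.** We have $r(x,a)=\phi(x,a)^\top\theta^\star$. The map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ is known and satisfies $\|\phi(x,a)\|_2\le1$. The unknown parameter satisfies $\|\theta^\star\|_2\le B$ for a known $B\ge1$.

In round $t$, the learner sees an independent context $x_t$ from an unknown distribution $\rho$. It offers an assortment $S_t$ and observes its ranking. After $T$ rounds it outputs a policy $\hat\pi$, which is evaluated by
$$\mathrm{SubOpt}(T)=\mathbb E_x\Big[\max_a r(x,a)-r(x,\hat\pi(x))\Big].$$
Throughout, $\mathbb E_x$ averages over a fresh $x\sim\rho$ with everything else held fixed.

When the context is clear, we write $\phi_a=\phi(x,a)$, $r_a=r(x,a)$ and $z_{aa'}=\phi_a-\phi_{a'}$. To *pass* means to offer an arbitrary pair and ignore the answer.

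### 3.1 Independent Rank-Breaking

A PL ranking can be generated by giving each $a\in S$ an independent exponential clock of rate $e^{r_a}$ and listing the actions in the order in which their clocks ring. Fix a *matching* in $S$, that is, a collection of disjoint pairs. Different pairs use different clocks. Hence the indicators $\mathbb 1\{a\text{ is ranked above }a'\}$ of the matched pairs are independent Bernoulli variables with means $\mu(z_{aa'}^\top\theta^\star)$. LPM uses nothing else from the ranking.

## 4 LPM: Localize, Prune, Match

LPM has three phases of $n$ rounds each, where $n$ is the largest power of two with $3n\le T$. Unused rounds are passed. Set
$$\ell=4\log\frac{4BdT}\delta,\qquad \eta=\frac1{48d\ell},\qquad k_{\max}=288d^2\ell^2,$$
$$\tau=\Big\lfloor\frac n{k_{\max}+1}\Big\rfloor,\qquad \alpha=\frac{10^{-6}}{d\ell^2},\qquad m=\Big\lfloor\frac K2\Big\rfloor\wedge d.$$
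If $T<6(k_{\max}+1)$, LPM returns an arbitrary policy. Otherwise $\tau\ge1$, and it proceeds as follows.

**Phase I: Localize.** This phase finds, for each context, a set of candidate actions with similar rewards. It maintains a state $(\theta,V)$, initially $(0,I/(4B^2))$.

Write $w(z)=\|z\|_{V^{-1}}$. A pair with feature difference $z$ is *wide* if $w(z)>1$. It is *balanced* if $|z^\top\theta|\le1+\eta w(z)$. For a given context, let $b$ maximize $\phi_a^\top\theta$, and let $G_a=z_{ba}^\top\theta\ge0$ be the estimated gap of $a$.

In each round, use the first rule that applies.

- **(a)** If some pair $(a,a')$ is wide and balanced, offer it. Let $s$ be the projection of $z_{aa'}^\top\theta$ onto $[-1,1]$.
- **(b)** If some pair $(a,b)$ is wide, draw $\nu$ uniformly from $[0,4B]$. Among the actions $a$ for which $(a,b)$ is wide, choose one minimizing $|G_a-\nu|$. Offer $(a,a')=(a,b)$ and let $s=-G_a$.
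- **(c)** Pass.

In cases (a) and (b), let $y$ indicate that $a$ is preferred to $a'$. Draw $y'\sim\mathrm{Bernoulli}(\mu(s))$ independently and put $\xi=y-y'$. If $\xi\ne0$, set $v=z_{aa'}/w(z_{aa'})$ and *update* the state by
$$V\leftarrow V+\tfrac\eta3vv^\top,\qquad\text{then}\qquad\theta\leftarrow\theta+\eta\xi V^{-1}v.\tag{1}$$

The phase stops after $\tau$ consecutive rounds without an update. Call the final state $(\theta_0,V_0)$, and use it to define
$$C_0(x)=\{a:\ G_a\le1,\ w(z_{ab})\le1\}.\tag{2}$$

**Phase II: Prune.** This phase builds a data set in which no observation has much influence. For an indexed family $D$ of vectors, let $U(D)=V_0+\sum_{z\in D}zz^\top$. Call $D$ *flat* if $\|z\|^2_{U(D)^{-1}}\le\alpha$ for all $z\in D$.

A union of flat subfamilies is flat. So $D$ has a largest flat subfamily, $\mathrm{core}(D)$, which is monotone in $D$. It can be computed by repeatedly deleting a vector that violates the flatness condition in the current family, because a member of a flat subfamily is never deleted.

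Start with $D=\emptyset$. In each round, if some pair in $C_0(x_t)$ has $\|z\|^2_{U(\mathrm{core}(D))^{-1}}>\alpha$, offer that pair and add $z$ to $D$. Otherwise pass.

At the end, retain only the comparisons in the core, and put $U_0=U(\mathrm{core}(D))$. Call $x$ *good* if every pair in $C_0(x)$ has $\|z\|^2_{U_0^{-1}}\le\alpha$. Set $C(x)=C_0(x)$ for good $x$, and $C(x)=\{b\}$ otherwise.

**Phase III: Match.** For $U\succ0$, define the *farthest-pair assortment* $S_U(x)$ as follows. If $|C(x)|\le2m$, it is $C(x)$. Otherwise, remove $m$ pairs from $C(x)$ in succession, each time taking a remaining pair with the largest $\|z\|_{U^{-1}}$. Then $S_U(x)$ consists of the $2m$ removed actions.

Index the rounds of this phase by $t=1,\dots,n$. If $|C(x_t)|=1$, pass, and set $M_t=0$ and $U_t=U_{t-1}$. Otherwise:

1. With probability $1/2$, offer $S_t=S_{U_{t-1}}(x_t)$. With probability $1/2$, offer a uniformly random subset of $C(x_t)$ of size $2m\wedge|C(x_t)|$.
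2. Draw a uniformly random matching of $\lfloor|S_t|/2\rfloor$ pairs in $S_t$, and retain the comparisons of the matched pairs.
3. Let $M_t$ be the sum of $zz^\top$ over these pairs, and set $U_t=U_{t-1}+M_t$.

**Output.** Let $(z_i,y_i)$ be the comparisons retained in Phases II and III. Let $\hat\theta$ minimize
$$\mathcal L(\theta)=\tfrac12\|\theta-\theta_0\|_{V_0}^2+\sum_i\big[\log(1+e^{z_i^\top\theta})-y_iz_i^\top\theta\big].\tag{3}$$
Return $\hat\pi(x)=\arg\max_{a\in C(x)}\phi(x,a)^\top\hat\theta$.

LPM needs $\mathrm{poly}(N,d,T)$ arithmetic operations and one strongly convex minimization. It never enumerates assortments.

## 5 Main Results

Recall that
$$\Gamma=d+\frac{d\,(d\wedge\log N)}K+\log\frac1\delta+\frac{d\wedge N}K\log\frac1\delta.\tag{4}$$

### 5.1 Suboptimality Gap of LPM

**Theorem 1 (Suboptimality gap).** Under Assumption 1, for every $T\ge1$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$, LPM satisfies
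$$\mathrm{SubOpt}(T)\lesssim\sqrt{\frac\Gamma T}+\frac{B(B\wedge d)\,d^2}{T}\log^4\frac{4BdT}\delta .$$

**Discussion of Theorem 1.** The theorem recovers the rate of [1] whenever their result applies, whatever sizes M-AUPO selects. Their leading term is at least $d/\sqrt{KT}$. Their condition $T\ge e^{K/d}$ means $K\le d\log T$, and under it $\Gamma=\tilde O(d^2/K)$.

The improvement can also be polynomial in $d$. If $N$ is polynomial in $d$ and $K$ and $\delta$ are constant, our leading term is $O(\sqrt{d\log d/T})$, compared with $\tilde O(d/\sqrt T)$.

**Proof sketch of Theorem 1.** The full proof is in Appendix A.

**1) Localization without $e^B$.** Given $y\ne y'$, the log-odds of $\xi=1$ are $z^\top\theta^\star-s$. Every update therefore behaves like a noisy cut through, or close to, the current estimate, even if the comparison itself is saturated. There are at most $k_{\max}$ updates.

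If no wide pair is balanced, actions with close estimated rewards have comparably close true rewards. Searching for an overlooked good action then reduces to guessing one number, its estimated gap. Thus a state with poor candidate sets is soon updated.

**2) The role of $K$.** Let $W$ be the largest total squared uncertainty of $m$ disjoint candidate pairs. The farthest-pair assortment contributes an error of order $\sqrt W$. The remaining actions have diameter at most $\sqrt{W/m}$, so they contribute $\sqrt{W(d\wedge\log N)/m}$.

**3) Removing the logarithm.** We compare upper and lower bounds on the growth of $\log\det U_t$ between times $s$ and $2s$. For $\gamma_s=s\,\mathbb E_xW/d$, this gives $\gamma_{2s}\le32+64\log(2+2\gamma_s)$. The sequence stays bounded, so $\mathbb E_xW\lesssim d/T$ at the end.

**4) Estimation.** Pruning makes $\hat\theta-\theta^\star$ linear in the label noise, up to a remainder of constant $U_n$-norm. A concentration inequality for convex functions then gives the dependence on $\delta$.

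### 5.2 Lower Bound

**Theorem 2 (Lower bound).** There is a universal $c>0$ with the following property. Let $d\ge1$, $2\le K\le N$, $B\ge1$, $\delta\in(0,1/16]$ and $T\ge d^2+d\log(1/\delta)$. For every algorithm there is an instance $(\mathcal X,\phi,\rho,\theta^\star)$ satisfying Assumption 1 on which, with probability greater than $\delta$,
$$\mathrm{SubOpt}(T)\ge c\Big(\sqrt{\frac\Gamma T}+\frac BT\Big).$$
This holds even if $\rho$ is known and the output policy may be randomized.

**Discussion of Theorem 2.** The proof is in Appendix C. If in addition $T\ge B^2(B\wedge d)^2d^4\ell^8/\Gamma$, the two theorems match up to a universal constant. So $\lfloor K/2\rfloor$ disjoint comparisons per round are as useful, in the minimax sense, as the full ranking.

For fixed $d$, the second term of Theorem 1 is $\tilde O(B/T)$, which is optimal up to logarithms. The saturation in $K$ is a worst-case statement. It uses the requirement, also made in [1], that an assortment is a set and so cannot repeat an action.

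## 6 Conclusion

The minimax suboptimality gap of online PbRL with PL rankings is $\Theta(\sqrt{\Gamma/T})$, and it is attained in polynomial time after a polynomial burn-in. We have not determined the shortest possible burn-in: the $1/T$ terms of our two bounds differ by a factor of $(B\wedge d)d^2\ell^4$. Our constants are not optimized, and we have not evaluated LPM empirically.

## References

1. J. Lee, S. Yi, M. Oh. Preference-based reinforcement learning beyond pairwise comparisons: Benefits of multiple options. NeurIPS 2025. arXiv:2510.18713.
2. B. Zhu, M. Jordan, J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. ICML 2023.
3. S. Mukherjee et al. Optimal design for human preference elicitation. NeurIPS 2024.
4. K. Thekumparampil et al. Comparing few to rank many: Active human preference learning using randomized Frank–Wolfe. 2024.
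5. A. Saha, A. Gopalan. PAC battling bandits in the Plackett–Luce model. ALT 2019.
6. S. Gupta, A. Saha, S. Katariya. Pure exploration with structured preference feedback. arXiv:2104.05294.
7. B. Hajek, S. Oh, J. Xu. Minimax-optimal inference from partial rankings. NeurIPS 2014.
8. Q. Di, J. He, Q. Gu. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. arXiv:2404.10776.
9. C. Zhang, X. Li, Q. Di, W. Zhang, Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.
10. A. Ben Yahmed, M. Abeille, C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351.
11. M. Chen, Y. Chen, W. Sun, X. Zhang. Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration. 2025.
12. Y. Ruan, J. Yang, Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC 2021.
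13. A. Zanette, K. Dong, J. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. NeurIPS 2021.
14. H. Wynn. The sequential generation of D-optimum experimental designs. Ann. Math. Statist., 1970.
15. J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci., 2004.
16. K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML 2021.
17. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
18. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
19. J. von Neumann. Various techniques used in connection with random digits. 1951.
20. S. Gollapudi et al. Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819.
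21. J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
22. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

# Appendix

## A Proof of Theorem 1

### A.1 Main Proof of Theorem 1

If $T<6(k_{\max}+1)$, the theorem follows from $\mathrm{SubOpt}(T)\le2B$. We assume otherwise from now on. Then $n>T/6$ and $\tau\gtrsim T/(d^2\ell^2)$. The choice of $\ell$ gives $1+16B^2T\le e^\ell$ and $16dTe^{-\ell}\le\delta$.

**Useful definitions.** For a context $x$ and a nonempty set $S$ of actions with mean feature $\bar\phi$, let
$$\Sigma(S)=\sum_{a\in S}(\phi_a-\bar\phi)(\phi_a-\bar\phi)^\top=\frac1{|S|}\sum_{\{a,a'\}\subseteq S}z_{aa'}z_{aa'}^\top,\qquad \mathrm{osc}_S(u)=\max_{a,a'\in S}z_{aa'}^\top u .$$
Let $M$ be the sum of $zz^\top$ over a uniformly random maximum matching of $S$. Each pair is matched with probability at least $1/|S|$. This fact and the inequality $(p-q)^2\le2p^2+2q^2$ give, respectively,
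$$\mathbb E M\succeq\Sigma(S),\qquad \mathrm{osc}_S(u)^2\le2u^\top\Sigma(S)u.\tag{5}$$

Give a pair the weight $\|z\|_{U^{-1}}^2$. Let $W_U(x)$ be the largest total weight of a matching with at most $m$ pairs in $C(x)$. Define
$$\omega_t=\mathbb E_xW_{U_t}(x),\qquad f(u)=\mathbb E_x\,\mathrm{osc}_{C(x)}(u).$$
The sequence $\omega_t$ is nonincreasing, and $f$ is a seminorm. By the definition of $C(x)$,
$$W_{U_t}(x)\le m\alpha\le1/\ell\qquad\text{for all }x\text{ and }t\ge0.\tag{6}$$

**Key lemmas.** The first two lemmas bound the cost of restricting the policy to $C(x)$.

**Lemma 1 (Localization).** Phase I stops within $n$ rounds. With probability at least $1-(T+1)e^{-\ell}$, we have $\|\theta_0-\theta^\star\|_{V_0}\le1$ and
$$\mathbb E_x\Big[\max_{a\in\mathcal A}r_a-\max_{a\in C_0(x)}r_a\Big]\lesssim\frac{B(B\wedge d)d^2\ell^4}T.$$

By (2), a pair in $C_0(x)$ has $|z^\top\theta_0|\le1$ and $\|z\|_{V_0^{-1}}\le2$. On the event of Lemma 1, therefore,
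$$|z_{aa'}^\top\theta^\star|\le3\qquad\text{for all }x\text{ and all }a,a'\in C_0(x).\tag{7}$$

**Lemma 2 (Pruning).** With probability at least $1-e^{-\ell}$, we have $\rho(x\text{ is not good})\lesssim d^2\ell^3/T$.

The next two lemmas describe the design of Phase III.

**Lemma 3 (Farthest pairs).** Fix $x$ and $U\succ0$. Let $S=S_U(x)$ and $W=W_U(x)$. Then
$$W/4\le\mathrm{tr}(U^{-1}\Sigma(S))\le W.$$
Moreover, there is a nonempty set $S'\subseteq C(x)$, all of whose pairs have $\|z\|_{U^{-1}}^2\le W/m$, such that $\mathrm{osc}_{C(x)}\le\mathrm{osc}_S+\mathrm{osc}_{S'}$.

**Lemma 4 (Design without logarithms).** With probability at least $1-(2T+d)e^{-\ell}$, both of the following hold.

1. $\omega_s\le500d/s$ for every power of two $s\le n$.
2. $f(u)\le\Lambda\|u\|_{U_n}$ for all $u\in\mathbb R^d$, where $\Lambda\asymp\sqrt{\frac1n\big(1+\frac{d\wedge N}m\big)}$.

Let $\mathcal D$ be the $\sigma$-field generated by Phase I together with the contexts and internal randomness of Phases II and III. In those two phases, neither the queries nor the pruning depend on the labels observed there. So the vectors $z_i$, the function $f$, and the events of Lemmas 1, 2 and 4 are $\mathcal D$-measurable. By Section 3.1, given $\mathcal D$, the $y_i$ are independent with means $\mu(z_i^\top\theta^\star)$.

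Put $H=\nabla^2\mathcal L(\theta^\star)$, which is also $\mathcal D$-measurable. Define a linear map $A$ and a random vector $g$ by
$$Ac=H^{-1}\sum_ic_iz_i,\qquad \varepsilon_i=y_i-\mu(z_i^\top\theta^\star),\qquad g=A\varepsilon .$$

**Lemma 5 (Linearization).** Condition on $\mathcal D$, and suppose that the event of Lemma 1 holds. Then $\|Ac\|_{U_n}\le24\|c\|_2$ for all $c$. For each $z$, the variable $z^\top g$ is centered and sub-Gaussian with variance proxy $144\|z\|^2_{U_n^{-1}}$. With probability at least $1-2dTe^{-\ell}$,
$$\|\hat\theta-\theta^\star-g\|_{U_n}\le1000.$$

**Proof of Theorem 1.** Condition on $\mathcal D$ and assume the events of Lemmas 1, 2 and 4.

Since $\hat\pi(x)$ maximizes $\phi_a^\top\hat\theta$ over $C(x)$, its reward is within $\mathrm{osc}_{C(x)}(\hat\theta-\theta^\star)$ of the best reward in $C(x)$. By (7), replacing $C_0(x)$ with $C(x)$ costs at most $3$, and it costs nothing on good contexts. Hence
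$$\mathrm{SubOpt}(T)\le f(\hat\theta-\theta^\star)+O\big(B(B\wedge d)d^2\ell^4/T\big).\tag{8}$$
On the event of Lemma 5, Lemma 4 gives
$$f(\hat\theta-\theta^\star)\le f(g)+1000\Lambda.\tag{9}$$

We first bound the mean of $f(g)$. Fix $x$ and apply Lemma 3 with $U=U_n$. Lemma 5 implies $\mathbb Egg^\top\preceq144U_n^{-1}$, so (5) gives
$$\mathbb E\,\mathrm{osc}_S(g)\le\sqrt{288\,\mathrm{tr}(U_n^{-1}\Sigma(S))}\le17\sqrt W.$$
For $S'$ there are two bounds. Cauchy–Schwarz gives $\mathrm{osc}_{S'}(g)\le\sqrt{W/m}\,\|g\|_{U_n}$, and $\mathbb E\|g\|_{U_n}\le12\sqrt d$. Also, $\mathrm{osc}_{S'}(g)$ is a maximum of at most $N^2$ centered sub-Gaussian variables with variance proxy $144W/m$. Together,
$$\mathbb E\,\mathrm{osc}_{S'}(g)\le12\sqrt{W/m}\,\big(\sqrt d\wedge2\sqrt{\log N}\big).$$
Average over $x$ and use $\mathbb E_x\sqrt{W_{U_n}(x)}\le\sqrt{\omega_n}\le\sqrt{500d/n}$. This gives
$$\mathbb E[f(g)\mid\mathcal D]\lesssim\sqrt{\frac dn\Big(1+\frac{d\wedge\log N}m\Big)}.\tag{10}$$

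As a function of the labels $(y_i)$, $f(g)$ is convex and $24\Lambda$-Lipschitz. By Lemma 7, with conditional probability at least $1-\delta/2$,
$$f(g)\le\mathbb E[f(g)\mid\mathcal D]+24\Lambda\sqrt{2\log(2/\delta)}.\tag{11}$$

Either $m=d$ or $m\ge K/3$. So $1+p/m\le3(1+p/K)$ for every $p\in[0,d]$. Combining (8)–(11) now gives the stated bound. The total failure probability is at most $8dTe^{-\ell}+\delta/2\le\delta$. ∎

### A.2 Proofs of Lemmas for Theorem 1

#### A.2.1 Proof of Lemma 1

**Step 1: There are few updates.** In (1) we have $\|v\|_{V^{-1}}=1$ before the update, so $\det V$ is multiplied by $1+\eta/3\ge e^{\eta/6}$. The queried pair is wide, so $\|v\|_2\le2$. During the first $n$ rounds, $V$ is therefore at most $1+16B^2T\le e^\ell$ times its initial value. The number of updates in these rounds is thus at most $6d\ell/\eta=k_{\max}$.

Every state is used for at most $\tau$ rounds, and $(k_{\max}+1)\tau\le n$. Hence the phase stops within $n$ rounds.

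**Step 2: The ellipsoid contains $\theta^\star$.** Let $Q=\|\theta^\star-\theta\|_V^2$, which is initially at most $1/4$. At an update, put $u=v^\top(\theta^\star-\theta)$ and $w=w(z)$, both computed before the update. Then $u^2\le Q$. Expanding (1) gives
$$Q_{\rm new}\le Q+\tfrac\eta3u^2-2\eta\xi u+\eta^2.\tag{12}$$

Condition on the past, on the current query, and on the event $\xi\ne0$. The odds of $\xi=1$ against $\xi=-1$ are
$$\frac{\mu(z^\top\theta^\star)(1-\mu(s))}{(1-\mu(z^\top\theta^\star))\mu(s)}=e^{z^\top\theta^\star-s}.$$
In both cases (a) and (b), $z^\top\theta^\star-s=w\cdot(u+\zeta)$ for some $|\zeta|\le\eta$. So the conditional mean of $\xi$ is $\bar\xi=\tanh(w\cdot(u+\zeta)/2)$.

Suppose $Q\le1$. We have $w>1$, and $h\tanh(h/2)\ge h^2/3$ for $|h|\le2$. Therefore
$$u\bar\xi\ge(u+\zeta)^2/3-\eta\ge u^2/3-2\eta.\tag{13}$$

By Hoeffding's lemma, $\exp\sum\big(\frac13u(\bar\xi-\xi)-\frac1{18}u^2\big)$ is a supermartingale, where the sum runs over the updates so far. By Ville's inequality, with probability at least $1-e^{-\ell}$, at all times
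$$\sum u(\bar\xi-\xi)\le\tfrac16\sum u^2+3\ell.\tag{14}$$

Assume (14), and suppose that $Q\le1$ before each of the first $k$ updates. Then (13) gives $\sum u\xi\ge\frac16\sum u^2-2\eta k-3\ell$. When we sum (12), the terms in $\sum u^2$ cancel. After update $k$ we obtain
$$Q\le\tfrac14+5\eta^2k_{\max}+6\eta\ell\le\tfrac14+\tfrac58+\tfrac18=1.$$
By induction, $Q\le1$ throughout the phase.

**Step 3: A poor candidate set causes updates.** Fix a state with $Q\le1$, so that $|z^\top(\theta-\theta^\star)|\le w(z)$ for every $z$. Define $C_0$ from this state by (2). Let $q(x)$ be the probability of an update when the context is $x$. We claim that
$$\max_ar_a-\max_{a\in C_0(x)}r_a\le144B\,\big(2B\wedge(1+1/\eta)\big)\,q(x).\tag{15}$$

Let $a^\star$ be an optimal action. Since $r_b\le r_{a^\star}$ and $V\succeq I/(4B^2)$,
$$0\le G_{a^\star}\le w(z_{a^\star b})\le4B.$$
If $w(z_{a^\star b})\le1$, then $a^\star\in C_0(x)$ and (15) holds. So assume that $(a^\star,b)$ is wide, in which case rule (a) or rule (b) applies. Because $b\in C_0(x)$, the left side of (15) is at most $\Delta:=r_{a^\star}-r_b\le2B$.

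Under rule (a), $|s|\le1$. Then $q(x)\ge\mu(-1)>1/4$, and (15) follows.

Under rule (b), put $h=\max\{1,\Delta/(1+1/\eta)\}\le2B$. With probability at least $h/(8B)$, we have $|\nu-G_{a^\star}|\le h/2$. Since $a^\star$ is eligible, the chosen action $a$ then has $|G_a-G_{a^\star}|\le h$. Hence
$$r_{a^\star}-r_a\le h+w(z_{a^\star a}).$$
There are two cases.

- If $w(z_{a^\star a})\le1$, the right side is at most $\Delta+2$.
- Otherwise $(a^\star,a)$ is wide. It is not balanced, because rule (a) did not apply. So $h>1+\eta w(z_{a^\star a})$. In particular $h>1$, and the right side is at most $(1+1/\eta)h=\Delta$.

In both cases $r_a\ge r_b-2$. Since $s\le0$, the outcome $(y,y')=(1,0)$ has probability at least $\mu(-2)/2>1/18$. Thus $q(x)\ge h/(144B)$. Finally, $\Delta/h\le2B\wedge(1+1/\eta)$, which proves (15).

**Step 4: The final state rarely updates.** Once entered, a state with $\mathbb E_xq(x)>\ell/\tau$ survives $\tau$ rounds with conditional probability at most $e^{-\ell}$. At most $T$ states are visited. So, with probability at least $1-Te^{-\ell}$, the final state has
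$$\mathbb E_xq(x)\le\ell/\tau\lesssim d^2\ell^3/T.$$
Averaging (15) over $x$ and using $1/\eta=48d\ell$ completes the proof. ∎

#### A.2.2 Proof of Lemma 2

Let $\Phi(D)=\log\det U(D)-\log\det V_0$. Since $V_0\succeq I/(4B^2)$, we have $\Phi(D)\le d\log(1+16B^2T)\le d\ell$ throughout the phase.

Deleting a vector that violates flatness multiplies the determinant by $1-\|z\|^2_{U(D)^{-1}}\le e^{-\alpha}$. Hence every family $D$ satisfies
$$\Phi(D)\ge\Phi(\mathrm{core}(D))+\alpha|D\setminus\mathrm{core}(D)|.\tag{16}$$

Suppose that a new query $z$ enlarges the core from $D_1$ to the disjoint union $D_1\cup D_2$. By maximality of the old core, $z\in D_2$. The family $(D_1\cup D_2)\setminus\{z\}$ lies between $D_1$ and the old $D$, so its core is $D_1$. By (16), $\Phi(\mathrm{core}(D))$ increases by at least $\alpha(|D_2|-1)$.

By the query rule, it also increases by at least $\log(1+\|z\|^2_{U(D_1)^{-1}})\ge\alpha/2$. The larger of these two bounds is at least $\alpha|D_2|/2$.

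Summing over the enlargements gives $\Phi(\mathrm{core}(D))\ge\alpha|\mathrm{core}(D)|/2$. With (16), this yields $|D|\le2d\ell/\alpha$.

Let $p$ be the final probability that a context is not good. The core only grows, so in every round the conditional probability of a query was at least $p$. By Lemma 6 in dimension one, with probability at least $1-e^{-\ell}$,
$$np/2\le|D|+\ell\lesssim d^2\ell^3.\qquad∎$$

#### A.2.3 Proof of Lemma 3

Every matching in $S$ has at most $m$ pairs. So (5) gives $\mathrm{tr}(U^{-1}\Sigma(S))\le W$.

For the lower bound, note that
$$\|z_{aa'}\|_{U^{-1}}^2\le2\|\phi_a-\bar\phi\|^2_{U^{-1}}+2\|\phi_{a'}-\bar\phi\|^2_{U^{-1}}.$$
Thus every matching in $S$ has weight at most $2\,\mathrm{tr}(U^{-1}\Sigma(S))$. It suffices to find one of weight at least $W/2$. If $S=C(x)$, take an optimal matching, and let $S'$ be any singleton.

Otherwise, let $p_1\ge\dots\ge p_m$ be the weights of the removed pairs. Let $o_1\ge o_2\ge\cdots$ be the weights in an optimal matching, padded with zeros. The first $j-1$ removed pairs meet at most $2j-2$ optimal pairs, so $p_j\ge o_{2j-1}$. Hence $\sum_jp_j\ge W/2$.

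Let $S'$ be the set of actions remaining just before the last removal. Its pairs have weight at most $p_m\le W/m$. The sets $S$ and $S'$ cover $C(x)$ and have an action in common. This gives $\mathrm{osc}_{C(x)}\le\mathrm{osc}_S+\mathrm{osc}_{S'}$. ∎

#### A.2.4 Proof of Lemma 4

Condition on the first two phases. Let $\mathbb E_{t-1}$ denote expectation given the history before $x_t$ is drawn, and put $\bar M_t=\mathbb E_{t-1}M_t$.

When the assortment is drawn uniformly, each pair in $C(x)$ is matched with probability at least $2m/(N|C(x)|)$. Indeed, this probability is $m/\binom{|C(x)|}2$ if $|C(x)|>2m$. Otherwise it is at least $1/|C(x)|$, and $2m\le N$. With (5), the two ways of choosing $S_t$ give
$$\bar M_t\succeq\tfrac12\mathbb E_x\Sigma(S_{U_{t-1}}(x)),\qquad \bar M_t\succeq\tfrac mN\mathbb E_x\Sigma(C(x)).\tag{17}$$

**Part 1.** Fix a power of two $s\le n/2$. For $s<t\le2s$, let
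$$X_t=\mathrm{tr}(U_{t-1}^{-1}M_t),\qquad Y_t=\mathrm{tr}(U_s^{-1}M_t).$$
Both lie in $[0,1/\ell]$ by (6). By (17) and Lemma 3, $\mathbb E_{t-1}X_t\ge\omega_{t-1}/8\ge\omega_{2s}/8$. Since $Y_t\le W_{U_s}(x_t)$, we also have $\mathbb E_{t-1}Y_t\le\omega_s$.

By Lemma 6 and a union bound, with probability at least $1-2Te^{-\ell}$, for all such $s$,
$$\sum_{t=s+1}^{2s}X_t\ge\frac{s\omega_{2s}}{16}-1,\qquad\sum_{t=s+1}^{2s}Y_t\le2s\omega_s+1.$$

For $P\succeq0$ we have $\det(I+P)\ge1+\mathrm{tr}P$. So round $t$ increases $\log\det U_t$ by at least $\log(1+X_t)\ge X_t/2$. In the other direction, apply the AM–GM inequality to the eigenvalues of $U_s^{-1}U_{2s}$. The two bounds read
$$\frac12\sum_{t=s+1}^{2s}X_t\le\log\frac{\det U_{2s}}{\det U_s}\le d\log\Big(1+\frac1d\sum_{t=s+1}^{2s}Y_t\Big).$$
In terms of $\gamma_s=s\omega_s/d$, this implies
$$\gamma_{2s}\le32+64\log(2+2\gamma_s).$$
We have $\gamma_1\le1$ by (6), and $32+64\log1002<500$. By induction, $\gamma_s\le500$ for every power of two $s\le n$.

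**Part 2.** By (6), $U_0^{-1/2}M_tU_0^{-1/2}\preceq I/\ell$. Applying Lemma 6 to these matrices shows that, with probability at least $1-de^{-\ell}$,
$$\sum_{t=1}^n\bar M_t\preceq2\Big(U_0+\sum_{t=1}^nM_t\Big)=2U_n.$$

Take any $u$ with $\|u\|_{U_n}=1$. Some $t>n/2$ has $u^\top\bar M_tu\le4/n$. For this $t$, we have $\|u\|_{U_{t-1}}\le1$ and $\omega_{t-1}\le\omega_{n/2}\le1000d/n$.

Apply Lemma 3 with $U=U_{t-1}$. Using (5), the first inequality of (17), and Jensen's inequality,
$$f(u)\le\sqrt{4u^\top\bar M_tu}+\sqrt{\frac{\omega_{t-1}}m}\le\frac4{\sqrt n}+\sqrt{\frac{1000d}{mn}}.$$
The second inequality of (17), together with (5), gives $f(u)\le\sqrt{8N/(mn)}$. Taking the smaller of the two bounds proves the claim. ∎

#### A.2.5 Proof of Lemma 5

Write $U=U_n=V_0+\sum_iz_iz_i^\top$. There are at most $(1+m)n\le dT$ retained comparisons. Flatness of the core and the definition of $C(x)$ give the first inequality below. The other two follow from $\sum_iz_iz_i^\top\preceq U$.
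$$\|z_i\|_{U^{-1}}^2\le\alpha,\qquad\sum_i\|z_i\|_{U^{-1}}^2\le d,\qquad\Big\|\sum_ic_iz_i\Big\|_{U^{-1}}\le\|c\|_2.\tag{18}$$

By (7) and $\dot\mu(3)>1/24$,
$$H=V_0+\sum_i\dot\mu(z_i^\top\theta^\star)z_iz_i^\top\succeq U/24.$$
So $U^{1/2}H^{-1}U^{1/2}$ has operator norm at most $24$, and (18) gives $\|Ac\|_U\le24\|c\|_2$. By duality, $\|A^\top z\|_2\le24\|z\|_{U^{-1}}$. Each $\varepsilon_i$ has variance proxy $1/4$ by Hoeffding's lemma, and the sub-Gaussian claim follows.

Consequently, with probability at least $1-2dTe^{-\ell}$,
$$(z_i^\top g)^2\le288\ell\|z_i\|^2_{U^{-1}}\le1\qquad\text{for all }i.\tag{19}$$

Assume (19), and put $\tilde\theta=\theta^\star+g$. Since $|\ddot\mu|\le1/10$, Taylor's theorem gives
$$\mu(z_i^\top\tilde\theta)=\mu(z_i^\top\theta^\star)+\dot\mu(z_i^\top\theta^\star)z_i^\top g+R_i,\qquad|R_i|\le15\ell\|z_i\|_{U^{-1}}^2.$$
By (18), $\|R\|_2\le15\ell\sqrt{\alpha d}\le1$. Because $Hg=\sum_i\varepsilon_iz_i$, the linear terms in the gradient of (3) cancel:
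$$\nabla\mathcal L(\tilde\theta)=V_0(\theta^\star-\theta_0)+\sum_iR_iz_i.$$
Hence $\|\nabla\mathcal L(\tilde\theta)\|_{U^{-1}}\le\|\theta^\star-\theta_0\|_{V_0}+\|R\|_2\le2$.

On the ellipsoid $\|\theta-\tilde\theta\|_U\le1000$, we have $|z_i^\top\theta|\le3+1+1000\sqrt\alpha\le5$. So $\nabla^2\mathcal L\succeq\dot\mu(5)U\succeq U/200$ there. On the boundary of this ellipsoid,
$$\mathcal L(\theta)-\mathcal L(\tilde\theta)\ge-2\cdot1000+1000^2/400>0.$$
By convexity, the minimizer $\hat\theta$ lies inside it. ∎

## B Technical Lemmas

**Lemma 6 (Chernoff bounds for adapted matrices).** Let $X_1,\dots,X_k$ be adapted symmetric $p\times p$ matrices with $0\preceq X_t\preceq\beta I$. Each of the following holds with probability at least $1-pe^{-\ell}$:
$$\sum_tX_t\succeq\tfrac12\sum_t\mathbb E_{t-1}X_t-\beta\ell I,\qquad\sum_tX_t\preceq2\sum_t\mathbb E_{t-1}X_t+\beta\ell I.$$

*Proof.* Rescale so that $\beta=1$. Then $e^{-X_t}\preceq I-X_t/2$ and $e^{X_t}\preceq I+2X_t$. Since $\log P\preceq P-I$ for $P\succ0$,
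$$\log\mathbb E_{t-1}e^{-X_t}\preceq-\tfrac12\mathbb E_{t-1}X_t,\qquad\log\mathbb E_{t-1}e^{X_t}\preceq2\mathbb E_{t-1}X_t.$$
We use the following consequence of Lieb's theorem [21]: for a fixed symmetric $P$ and a bounded random symmetric $Y$,
$$\mathbb E\,\mathrm{tr}\exp(P+Y)\le\mathrm{tr}\exp(P+\log\mathbb Ee^Y).$$
By this inequality and the monotonicity of the trace exponential, both
$$\mathrm{tr}\exp\sum_t\big(\tfrac12\mathbb E_{t-1}X_t-X_t\big)\qquad\text{and}\qquad\mathrm{tr}\exp\sum_t\big(X_t-2\mathbb E_{t-1}X_t\big)$$
are supermartingales starting at $p$. Markov's inequality completes the proof. ∎

**Lemma 7 (Convex concentration, [22, Theorem 6.10]).** Let $y_1,\dots,y_k$ be independent random variables in $[0,1]$. Let $F:[0,1]^k\to\mathbb R$ be convex and $L$-Lipschitz in the Euclidean norm. Then $\mathbb P(F(y)>\mathbb EF(y)+Lt)\le e^{-t^2/2}$ for all $t>0$.

## C Proof of Theorem 2

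### C.1 Main Proof of Theorem 2

Let $\mathbb P_\theta$ be the law of the interaction, including the output policy, under the parameter $\theta$.

**Lemma 8 (Information in rankings).** If $|\phi(x,a)^\top(\theta-\theta')|\le1$ for all $x$ and $a$, then
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\mathbb E_\theta\sum_{t=1}^T\sum_{a\in S_t}\big(\phi(x_t,a)^\top(\theta-\theta')\big)^2.$$

The corresponding bound in [1] has an additional factor of $K/2$.

We construct one family of instances for each of the four terms of (4), and a fifth for $B/T$. The theorem follows by choosing the family with the largest bound. In Families 1–4, the condition on $T$ ensures that all parameters have norm at most $1$ and that Lemma 8 applies to the pairs we compare.

**Hypercube families.** We use Assouad's argument. Let $\theta$ range over $\{\pm\epsilon\}^p$, padded with zeros to dimension $d$. In each family below, the output policy determines a possibly random guess for the sign of every coordinate. Let $F_i\in[0,1]$ be the probability, given the output policy, that guess $i$ is wrong. Put $F=\frac1p\sum_iF_i$.

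Suppose that parameters differing in one sign have divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Flipping $\theta_i$ replaces $F_i$ by $1-F_i$. So the average of $\mathbb E_\theta F$ over the cube is at least $3/8$. For some $\theta$, therefore,
$$\mathbb P_\theta(F\ge1/4)\ge1/8>\delta.$$

*Family 1.* There are $d$ equally likely contexts, and $p=d$. In context $i$, action $1$ has feature $e_i$ and all other actions have feature $0$. Choosing action $1$ is the guess $\theta_i>0$.

Action $1$ appears at most once in an assortment. By Lemma 8, one sign flip has divergence at most $4\epsilon^2T/d$. Take $\epsilon^2=d/(32T)$. The gap equals $\epsilon F$, which is $\gtrsim\sqrt{d/T}$ when $F\ge1/4$.

*Family 2.* Let $k=d\wedge\lfloor\log_2N\rfloor$ and $J=\lfloor d/k\rfloor$. Put $p=Jk$, so that $p\ge d/2$. There are $J$ equally likely contexts, each with its own block of $k$ coordinates. The features in a context are all the vectors of $\{\pm1/\sqrt k\}^k$ on its block, with repetitions to reach $N$ actions. The signs of the chosen feature are the guesses for that block.

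One sign flip has divergence at most $(T/J)\cdot K\cdot4\epsilon^2/k$. Take $\epsilon^2=p/(32KT)$. The gap equals $2\epsilon\sqrt k\,F$, which is $\gtrsim\sqrt{d(d\wedge\log N)/(KT)}$ when $F\ge1/4$.

**Two-point families.** Put $\lambda=\log\frac1{8\delta}$, which is at least $\frac14\log\frac1\delta$. There is a single context. Let $E$ be the event that the output policy gives action $1$ probability at most $1/2$. If $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\lambda$, the Bretagnolle–Huber inequality gives
$$\mathbb P_\theta(E)+\mathbb P_{\theta'}(E^c)\ge\tfrac12e^{-\lambda}=4\delta.$$
In both families below, the gap is at least $\epsilon/2$ on $E$ under $\theta$, and on $E^c$ under $\theta'$. So, under one of the two parameters, it is at least $\epsilon/2$ with probability at least $2\delta$.

*Family 3.* Action $1$ has feature $e_1$ and all others have feature $0$. Let $\theta=\epsilon e_1$ and $\theta'=-\theta$. The divergence is at most $4\epsilon^2T$. Take $\epsilon^2=\lambda/(4T)$, which is $\gtrsim\log(1/\delta)/T$.

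*Family 4.* Let $p=d\wedge N$. We may assume $p\ge2$, since otherwise Family 3 covers the fourth term of (4). Actions $1,\dots,p$ have features $e_1,\dots,e_p$, and all others have feature $0$. Let $\theta=\epsilon e_1$.

Under $\theta$, some action $i\in\{2,\dots,p\}$ is offered at most $KT/(p-1)$ times in expectation. Let $\theta'=\theta+2\epsilon e_i$. The divergence is at most $4\epsilon^2KT/(p-1)$. Take
$$\epsilon^2=\frac{(p-1)\lambda}{4KT}\gtrsim\frac{(d\wedge N)\log(1/\delta)}{KT}.$$

**A rare context.**

*Family 5.* One context has probability $1/(2T)$ and the features of Family 3. In the only other context, all features are $0$. Let $\theta=\pm Be_1$.

With probability at least $1/2$, the rare context never appears. On that event, the output has the same law under both parameters. Under one of them, the gap is therefore at least $B/(4T)$ with probability at least $1/4>\delta$. ∎

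### C.2 Proof of Lemma 8

Given $x_t$ and $S_t$, the ranking is a function of the independent exponential clocks of Section 3.1. The divergence between exponential distributions with rates $e^r$ and $e^{r+h}$ is $e^h-1-h$, which is at most $h^2$ for $|h|\le1$. By the data-processing inequality, the divergence between the two laws of the ranking is at most $\sum_{a\in S_t}(\phi(x_t,a)^\top(\theta-\theta'))^2$. The context distribution and the learner's decision rules are the same under both parameters, so the chain rule over rounds gives the claim. ∎
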